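# Joint estimation and order selection for scalar ARMA models by penalized likelihood: the nuclear norm of the prediction matrix is convex in the cepstrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARMA log-likelihood is not concave in the coefficients. Nuclear norm methods therefore replace it by a regression of the future on the past, whose matrix $\mathcal{OK}$ has rank equal to the order. We show that this replacement is unnecessary in dimension one, because $\|\mathcal{OK}\|_*$, taken over the infinite past and future, is a convex function of the log-spectral density. The Whittle likelihood with this penalty is thus a convex program. For every nonzero data set, its solution is a stable and invertible ARMA model. At penalty level $\kappa/\sqrt T$, it estimates $\mathcal{OK}$ at rate $T^{-1/2}$ in nuclear norm, and finds the true order with a limiting probability that depends on $\kappa$ alone. A second convex program gives an efficient estimator.

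**Keywords:** ARMA models, Cepstrum, Whittle likelihood, Nuclear norm, Order selection.

## 1. Introduction

A scalar ARMA process is the stationary solution of
$$x_t=\sum_{i=1}^pa_ix_{t-i}+\sum_{j=1}^qb_je_{t-j}+e_t. \tag{1}$$
We take the $e_t$ to be i.i.d. and centered, with positive variance and finite fourth moment. The polynomials $\phi(z)=1-\sum a_iz^i$ and $\theta(z)=1+\sum b_jz^j$ have degrees $p$ and $q$, are coprime, and do not vanish on the closed unit disc. We call $n=\max(p,q)$ the order. Fitting (1) to observations $x_1,\dots,x_T$ involves two tasks:

1. finding the order;
2. estimating the coefficients.

The likelihood is not concave in the coefficients, so several methods avoid maximizing it directly. Regression methods [13] and subspace methods [2, 3] reach consistency and efficiency in stages. They start from a long autoregression and choose the order by a separate criterion. The adaptive Lasso of [7] also starts from a long autoregression. Covariance and cepstral matching [6] is convex, but needs the order as an input.

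Nuclear norm penalties [10] aim to handle both tasks at once. For systems with observed inputs, error bounds for such penalties are proved in [19, 20], and the order is recovered by singular value thresholding in [22]. For ARMA models, Chrétien, Wei and Al-sarray [8] penalize the regression of a window of future values on a window of past values. Their variable is an arbitrary matrix, so the solution need not be the prediction matrix of any process. Their theorem concerns its Frobenius error and not its rank. In general, recovering the rank with this penalty requires an irrepresentability condition [1].

This raises a question: *can the penalty $\|\mathcal{OK}\|_*$ of [8] be added to the likelihood itself, over actual stationary processes, without losing convexity?* Prediction matrices form a curved set, so one would expect not.

We prove that it can, for the Whittle likelihood, if the window is infinite and the variable is the cepstrum. Cepstral models and penalized Whittle likelihoods are classical [4, 16], but they are designed to produce smooth spectra. The present penalty produces rational ones. To our knowledge, this is the first single convex program proved to return an ARMA model of the true order with no pilot fit, no window length, no upper bound on the order and no irrepresentability condition.

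## 2. The prediction matrix

### 2.1. The state space form

The process (1) has a minimal representation $s_{t+1}=As_t+Ke_t$, $x_t=Bs_t+e_t$ with $s_t\in\mathbb R^n$. The best linear predictor of $x_{t+i}$ from $x_{t-1},x_{t-2},\dots$ is $\sum_{j\ge0}L_{ij}x_{t-1-j}$, where
$$L_{ij}=BA^i(A-KB)^jK,\qquad i,j\ge0 .$$
Up to the ordering of its columns, the matrix $\mathcal{OK}$ of [3, 8] is a finite corner of $L$.

### 2.2. Prediction with Hankel operators

We work on the unit circle $z=e^{i\omega}$, and $\int$ denotes the normalized integral. Functions have real Fourier coefficients unless stated otherwise, and $\langle f,g\rangle=\int f\bar g$. Let $P_+$ and $P_-$ be the projections of $L^2$ onto the closed spans $H_+$ of $(z^k)_{k\ge0}$ and $H_-$ of $(z^k)_{k<0}$. A function also denotes the operator of multiplication by it.

Let $\mathcal W$ be the algebra of functions with $\|h\|_{\mathcal W}=\sum|h_k|<\infty$, and let $\mathcal W_0=\mathcal W\cap zH_+$. The Hankel operator $\Gamma(h)=P_+hP_-$ has matrix $(h_{i+j+1})_{i,j\ge0}$. For $h\in\mathcal W\cap H_+$, it equals the commutator $hP_--P_-h$.

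A *cepstrum* $c\in\mathcal W_0$ defines the transfer function $\psi=e^c$ and the process $x_t=\sum_k\psi_ke_{t-k}$. Its log-spectral density is $2\operatorname{Re}c$ plus a constant. Put
$$L(c)=\psi P_-\psi^{-1}-P_-=\Gamma(\psi)\,\psi^{-1}=-\psi\,\Gamma(\psi^{-1}). \tag{2}$$
This compact operator vanishes on $H_+$ and maps $H_-$ into $H_+$. If $\psi^{-1}=\sum\alpha_kz^k$, then
$$\langle L(c)z^{-j-1},z^i\rangle=\sum_{k=0}^j\psi_{i+k+1}\alpha_{j-k}.$$
This is the coefficient of $x_{t-1-j}$ in the predictor of $x_{t+i}$. Hence $L(c)$ is the matrix of Section 2.1 when $\psi=\theta/\phi$.

By Kronecker's theorem [17], $\Gamma(\psi)$ has rank $n<\infty$ exactly when $\psi$ is a ratio of coprime polynomials whose larger degree is $n$. These polynomials have no zero in the closed disc, since $\psi^{\pm1}$ are bounded there. So $L(c)$ has rank $n$ exactly when $c$ is the cepstrum of an ARMA model of order $n$.

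## 3. The estimation problem

### 3.1. The likelihood

Let $I_T=T^{-1}|\sum_{t=1}^Tx_tz^t|^2$ be the periodogram. After minimization over the innovation variance, Whittle's negative log-likelihood per observation is, up to a constant,
$$\ell(c)=\frac12\log\int I_T\,|e^{-c}|^2 .$$
Let $\mu_c$ be the probability density proportional to $I_T|e^{-c}|^2$. The residual autocorrelations are $r_k(c)=\int\mu_c\cos k\omega$, and we write $r(c)=\sum_{k\ge1}r_k(c)z^k\in L^2$.

The first two derivatives of $\ell$ in a direction $h\in\mathcal W_0$ are $-\langle r(c),h\rangle$ and $2\operatorname{Var}_{\mu_c}(\operatorname{Re}h)$. Thus $\ell$ is strictly convex whenever the data are not all zero.

### 3.2. The nuclear norm penalized likelihood

Let $\sigma_1(c)\ge\sigma_2(c)\ge\cdots$ be the singular values of $L(c)$, and let $\Omega(c)=\|L(c)\|_*\in[0,\infty]$ be their sum. Our estimator is
$$\hat c=\operatorname*{argmin}_{c\in\mathcal W_0}\ \ell(c)+\lambda\,\Omega(c),\qquad \hat L=L(\hat c),\qquad \hat n=\operatorname{rank}\hat L. \tag{3}$$
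To remove the shrinkage bias, we use one step of the Bregman iteration of [15]:
$$\check c=\operatorname*{argmin}_{c\in\mathcal W_0}\ \ell(c)-\langle r(\hat c),c\rangle+\lambda\,\Omega(c). \tag{4}$$

## 4. Main results

The first theorem shows that (3) and (4) are convex programs.

**Theorem 1.** *For every $k\ge1$, the functions $\sum_{i\le k}\operatorname{arsinh}\sigma_i(c)$ and $\sum_{i\le k}\sigma_i(c)$ are convex on $\mathcal W_0$. In particular, $\Omega$ is convex.*

The infinite window matters. When $c_2=0$, the $2\times2$ corner of $L(c)$ is
$$\begin{pmatrix}c_1&-c_1^2/2\\ c_1^2/2&c_3-c_1^3/3\end{pmatrix}.$$
For $c_1>0$ and $c_3\to\infty$, its nuclear norm minus $c_3$ tends to the strictly concave function $c_1-c_1^3/3$. The nuclear norm of this corner is therefore not convex.

Although (3) ranges over all cepstra, its solution is always rational. No assumption on the origin of the data is needed.

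**Theorem 2.** *For every nonzero $(x_1,\dots,x_T)$ and every $\lambda>0$, problem (3) has a unique solution. It is the cepstrum of a stable and invertible ARMA model, whose order satisfies*
$$\hat n+\|\hat L\|_F^2\le\frac1{\lambda^2}\sum_{k\ge1}r_k(\hat c)^2<\infty .$$

For the statistical result, let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussian variables, and define
$$S=\sup\Big\{\sum_{k\ge1}\zeta_kh_k:\ \|(h_{i+j+1})_{i,j\ge0}\|_*\le1\Big\},\qquad F(\kappa)=\mathbb P(S\le\kappa).$$
Section 6.3 shows that $F$ is continuous on $(0,\infty)$ and that $1-2e^{-\kappa^2/\pi^2}\le F(\kappa)<1$ there. We set $F(\infty)=1$.

**Theorem 3.** *Let the data follow (1), with cepstrum $c^0$ and order $n\ge0$. Assume that $\lambda\to0$ and $\sqrt T\lambda\to\kappa\in(0,\infty]$ as $T\to\infty$. Then:*

1. *$\|\hat L-L(c^0)\|_*=O_P(\lambda)$ and $\|\hat c-c^0\|_{\mathcal W}=O_P(\lambda)$.*
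2. *$\mathbb P(\hat n<n)\to0$ and $\mathbb P(\hat n=n)\to F(\kappa)$.*
3. *Suppose that $\kappa=\infty$ and $\sqrt T\lambda^2\to0$. With probability tending to one, (4) has a unique solution, and this solution has order $n$. Its coefficients $\check\vartheta=(\check a_1,\dots,\check a_n,\check b_1,\dots,\check b_n)$ satisfy*
$$\sqrt T(\check\vartheta-\vartheta^0)\Rightarrow\mathcal N(0,\mathcal I^{-1}),$$
*where $\vartheta^0$ is the true coefficient vector, padded with zeros, and $\mathcal I$ is the Fisher information of the Gaussian ARMA$(n,n)$ model.*

The limit $F(\kappa)$ does not depend on the order, the coefficients or the noise law. The penalty can therefore be calibrated once for all models. For instance, $\lambda=6.1/\sqrt T$ gives the parametric rate and an asymptotic probability above $0.95$ of finding the order. The choice $\lambda=T^{-1/3}$ gives a consistent order and, through (4), the limit law of the Gaussian maximum likelihood estimator with $n$ known.

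The rest of this section contains the proofs. Two technical lemmas are proved in the Appendix.

### 4.1. Notation

We write $H^1$ and $H^2$ for the Hardy spaces, and $\|h\|_\Gamma=\|\Gamma(h)\|_*$. Let $\mathcal B$ be the set of $h\in\mathcal W\cap H_+$ with $\|h\|_\Gamma<\infty$. Since $\Gamma(h)$ is a commutator, $\mathcal B$ is a Banach algebra under $\|h\|_{\mathcal W}+\|h\|_\Gamma$. On $\mathcal B_0=\mathcal B\cap\mathcal W_0$ we have
$$\|h'\|_{1}\le\|h\|_\Gamma,\qquad \|h\|_{\mathcal W}\le\pi\|h\|_\Gamma,\qquad \sum_kkh_k^2\le\|h\|_\Gamma^2. \tag{5}$$
Indeed, $h'(z)=\sum_{i,j}h_{i+j+1}z^{i+j}$. The singular value decomposition writes this as a combination of products of unit vectors of $H^2$, with total weight $\|h\|_\Gamma$. This gives the first bound. The second follows from Hardy's inequality $\sum|f_k|/(k+1)\le\pi\|f\|_{H^1}$. The third compares the Frobenius and nuclear norms.

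We use $\|\cdot\|_\Gamma$ as the norm of $\mathcal B_0$ and denote its dual norm by $\|\cdot\|_\circ$. Note that $\|h\|_\circ\le\|h\|_2\le\|h\|_\Gamma$.

### 4.2. Proof of Theorem 1

We reduce the claim to a known principle: the norm of an operator is log-convex under commuting exponential scalings (see [18] for matrices). Complex Fourier coefficients are allowed in this proof.

Let $J=P_--P_+$ and $\tau_i=\operatorname{arsinh}\sigma_i(c)$. By (2),
$$e^cJe^{-c}=J+2L(c).$$
Let $v_i\in H_-$ and $u_i\in H_+$ be the singular vectors for the nonzero $\sigma_i$. On the plane spanned by $v_i$ and $u_i$, this operator has matrix
$$\begin{pmatrix}1&0\\2\sigma_i&-1\end{pmatrix},$$
whose singular values are $\sqrt{1+\sigma_i^2}\pm\sigma_i=e^{\pm\tau_i}$. On the orthogonal complement of these planes, it equals the unitary $J$. Its $k$-th exterior power therefore satisfies
$$\log\big\|\wedge^k(e^cJe^{-c})\big\|=\tau_1+\dots+\tau_k .$$
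The left side is unchanged if $c$ is replaced by $\operatorname{Re}c$, because multiplication by a unimodular function is unitary.

Given $c,\tilde c\in\mathcal W_0$, put $\eta_w=(1-w)\operatorname{Re}c+w\operatorname{Re}\tilde c$ for $w\in\mathbb C$. The map $w\mapsto\wedge^k(e^{\eta_w}Je^{-\eta_w})$ is entire, and its norm depends only on $\operatorname{Re}w$. By the three lines theorem, the logarithm of this norm is convex in $\operatorname{Re}w$. This proves the first claim.

For $0\le w\le1$, the vector $(\tau_i((1-w)c+w\tilde c))_{i\le k}$ is thus weakly majorized by $((1-w)\tau_i(c)+w\tau_i(\tilde c))_{i\le k}$. Since $\sinh$ is increasing and convex on $[0,\infty)$,
$$\sum_{i\le k}\sigma_i((1-w)c+w\tilde c)\le\sum_{i\le k}\sinh\big((1-w)\tau_i(c)+w\tau_i(\tilde c)\big)\le\sum_{i\le k}\big((1-w)\sigma_i(c)+w\sigma_i(\tilde c)\big).$$
Letting $k\to\infty$ gives the convexity of $\Omega$. ∎

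**Remark.** For unit innovation variance, the isometry $x_t\mapsto z^t\psi$ sends the future to $H_+$ and the past to $\psi H_-$, which is the graph of $L(c)$. The canonical correlations of past and future [14, 9] are therefore $\tanh\tau_i$. So the sum of the Fisher transforms of the $k$ largest canonical correlations is convex in the log-spectrum.

### 4.3. The derivative of the penalty

**Lemma 4.** *We have $\|c\|_\Gamma\le\Omega(c)$, and $\Omega$ is finite exactly on $\mathcal B_0$. The map $L$ is smooth from $\mathcal B_0$ to the trace class, with derivative*
$$dL(c)h=\Gamma(h)+hL(c)-L(c)h.$$

*Proof.* By convexity, $\|L(sc)/s\|_*\le\Omega(c)$ for $0<s\le1$. As $s\to0$, we have $L(sc)/s\to\Gamma(c)$ in operator norm, and the nuclear norm is lower semicontinuous. This proves the inequality. Smoothness follows from $L(c)=\Gamma(e^c)e^{-c}$, since $\mathcal B$ is a Banach algebra. The derivative is read from the first formula in (2). ∎

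Fix $c\in\mathcal B_0$ and write $L=L(c)$. A *singular triple* $(\sigma,u,v)$ consists of $\sigma\ge0$ and unit vectors $u\in H_+$, $v\in H_-$ with $Lv=\sigma u$ and $L^*u=\sigma v$. We attach to it the functions
$$g=u\bar v\in zH^1,\qquad m=\tfrac12(|u|^2+|v|^2).$$

**Lemma 5.** *If $\sigma>0$, then $u,v\in\mathcal W$ and $g\in\mathcal B_0$.*

*Proof.* See Section 6.1. ∎

The next lemma is the key to Theorem 2. It says that the gradients of any two singular values have a nonnegative inner product. The computation was suggested by the work of Gérard and Grellier [11] on the Poisson commutation of Hankel singular values.

**Lemma 6.** *For every singular triple and every $h\in\mathcal B_0$,*
$$\langle (dL(c)h)v,u\rangle=(1+\sigma^2)\langle h,g\rangle. \tag{6}$$
*For two singular triples $(\sigma,u,v)$ and $(\tilde\sigma,\tilde u,\tilde v)$, possibly equal, with $\sigma>0$,*
$$\langle g,\tilde g\rangle=\frac{2\sigma\tilde\sigma}{\sigma^2+\tilde\sigma^2+\sigma^2\tilde\sigma^2}\int m\tilde m. \tag{7}$$

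*Proof.* The vector $v+\sigma u$ lies in the range of $P_-+L=\psi P_-\psi^{-1}$, and $u-\sigma v$ lies in the kernel of its adjoint. Thus $\psi^{-1}(v+\sigma u)\in H_-$ and $\bar\psi(u-\sigma v)\in H_+$. For any two triples, it follows that
$$(u-\sigma v)\overline{(\tilde v+\tilde\sigma\tilde u)}\in zH^1. \tag{8}$$
Take the triples equal and subtract $(1+\sigma^2)g$. What remains is real-valued and belongs to $zH^1$, so it vanishes:
$$\sigma(|u|^2-|v|^2)=\sigma^2(g+\bar g). \tag{9}$$
By Lemma 4, the left side of (6) is $\int h\,(\bar g+\sigma|u|^2-\sigma|v|^2)$. Since $\int hg=0$, (9) gives (6).

Put $G=g+\frac{\sigma^2}2(g+\bar g)$, and define $\tilde G$ likewise. By (9),
$$(u-\sigma v)\bar v=G-\sigma m,\qquad \tilde u\,\overline{(\tilde v+\tilde\sigma\tilde u)}=\tilde G+\tilde\sigma\tilde m .$$
The product of these two functions is the product of $\tilde u\bar v$ and the function in (8). Both lie in $zH^2$, because $u$ and $v$ are bounded. Hence $\int(G-\sigma m)(\tilde G+\tilde\sigma\tilde m)=0$.

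The same argument with the triples exchanged gives $\int(G+\sigma m)(\tilde G-\tilde\sigma\tilde m)=0$. Adding the two identities yields $\int G\tilde G=\sigma\tilde\sigma\int m\tilde m$. Finally, since $\int g\tilde g=0$,
$$\int G\tilde G=\tfrac12(\sigma^2+\tilde\sigma^2+\sigma^2\tilde\sigma^2)\langle g,\tilde g\rangle .$$
This proves (7). ∎

Let $(\sigma_i,u_i,v_i)$, with $\sigma_i>0$, be a singular value decomposition of $L$. Let $Q_+$ and $Q_-$ be the projections onto $H_+\cap\ker L^*$ and $H_-\cap\ker L$.

The subgradients of the nuclear norm at $L$ are the contractions $H_-\to H_+$ that send each $v_i$ to $u_i$. These are the operators $\sum u_i\otimes v_i+Q_+WQ_-$ with $\|W\|\le1$. The directional derivative is the maximum over subgradients, so (6) gives, for $h\in\mathcal B_0$,
$$\Omega'(c;h)=\sum_i(1+\sigma_i^2)\langle h,g_i\rangle+\|Q_+\Gamma(h)Q_-\|_*. \tag{10}$$
This holds whether or not $L$ has finite rank.

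### 4.4. Proof of Theorem 2

Jensen's inequality gives $\ell\ge\frac12\int\log I_T>-\infty$. So $\Omega$ is bounded along a minimizing sequence. By Lemma 4 and (5), a subsequence converges boundedly and almost everywhere to some $\hat c\in\mathcal W_0$. Along it, $\ell$ converges and $L(c)$ converges strongly. The nuclear norm is lower semicontinuous for strong convergence, so $\hat c$ is a minimizer. It is unique because $\ell$ is strictly convex.

Take a singular value decomposition of $\hat L$. For an integer $k\le\hat n$, put
$$\xi_k=\sum_{i\le k}(1+\sigma_i^2)g_i\in\mathcal B_0 .$$
If $\tilde u$ and $\tilde v$ are unit vectors in the ranges of $Q_+$ and $Q_-$, then $(0,\tilde u,\tilde v)$ is a singular triple. By (7), $\langle\Gamma(g_i)\tilde v,\tilde u\rangle=\langle g_i,\tilde g\rangle=0$. Thus $Q_+\Gamma(\xi_k)Q_-=0$.

Formula (7) also gives $\langle g_i,g_j\rangle\ge0$ for all $i,j$. By (10), we get $\Omega'(\hat c;-\xi_k)\le-\|\xi_k\|_2^2$. Optimality in the direction $-\xi_k$ then implies
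$$\lambda\|\xi_k\|_2^2\le\langle r(\hat c),\xi_k\rangle,\qquad\text{hence}\qquad\lambda\|\xi_k\|_2\le\|r(\hat c)\|_2 .$$

On the other hand, $\int m_i^2\ge(\int m_i)^2=1$, so (7) gives $\|g_i\|_2^2\ge2/(2+\sigma_i^2)\ge1/(1+\sigma_i^2)$. Therefore
$$\sum_{i\le k}(1+\sigma_i^2)\le\|\xi_k\|_2^2\le\lambda^{-2}\|r(\hat c)\|_2^2 .$$
The right side is finite because $\mu_{\hat c}$ is continuous. So $\hat n$ is finite and the bound holds. By Section 2.2, $\hat c$ is an ARMA cepstrum. ∎

### 4.5. The penalty at an ARMA model

Let $\mathcal M$ be the set of cepstra $c=\log(\theta/\phi)$ of order $n$. It is parametrized by the coefficient vectors $\vartheta$ in an open subset of $\mathbb R^{2n}$. The parametrization is smooth into $\mathcal B_0$, since $c$ is locally uniformly analytic in a larger disc and $\|z^k\|_\Gamma=k$.

Its differential is $dc=(\phi\,d\theta-\theta\,d\phi)/(\phi\theta)$. If $dc=0$, coprimality makes $(d\phi,d\theta)$ a polynomial multiple of $(\phi,\theta)$. The multiplier is constant by degree and vanishes at $0$, so the differential is injective. The tangent space is therefore
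$$\mathcal T_c=\Big\{\frac{zP}{\phi\theta}:\deg P<2n\Big\}.$$
Let $\Pi_c$ be the orthogonal projection onto it. Introduce the Blaschke products
$$\beta_\phi=z^n\bar\phi/\phi,\qquad\beta_\theta=z^n\bar\theta/\theta,\qquad\beta_c=\beta_\phi\beta_\theta .$$
Then $H_+\ominus\beta_\phi H_+=\{P/\phi:\deg P<n\}$, and likewise $\mathcal T_c=zH_+\ominus\beta_czH_+$.

The next lemma shows that the derivative of $\Omega$ splits exactly along this orthogonal decomposition. This is why no irrepresentability condition will be needed.

**Lemma 7.** *Let $c\in\mathcal M$. The vector $\xi(c)=\sum_{i\le n}(1+\sigma_i^2)g_i$ belongs to $\mathcal T_c$ and depends smoothly on $\vartheta$. Every $h\in\mathcal B_0$ can be written as $h=\Pi_ch+\beta_ch_\perp$ with $h_\perp\in\mathcal B_0$, and*
$$\Omega'(c;h)=\langle\xi(c),\Pi_ch\rangle+\|h_\perp\|_\Gamma .$$

*Proof.* The function $\bar\psi\beta_\phi=z^n\bar\theta/\phi$ has no negative frequencies, and $\psi^{-1}\bar\beta_\theta=\bar z^n\phi/\bar\theta$ has no positive ones. By (2), $L^*$ vanishes on $\beta_\phi H_+$ and $L$ vanishes on $\bar\beta_\theta H_-$. These spaces have codimension $n=\operatorname{rank}L$ in $H_+$ and $H_-$, so they are the ranges of $Q_+$ and $Q_-$.

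It follows that $u_i=P/\phi$ and $\bar v_i=z\tilde P/\theta$ with $\deg P,\deg\tilde P<n$. Hence $g_i\in\mathcal T_c$. It also follows that
$$Q_+\Gamma(h)Q_-=\beta_\phi\,\Gamma(\bar\beta_ch)\,\beta_\theta .$$
The function $\bar\beta_c\Pi_ch$ has no positive frequencies, so $\Gamma(\bar\beta_ch)=\Gamma(h_\perp)$. Thus $h_\perp=\bar\beta_c(h-\Pi_ch)$ belongs to $\mathcal B_0$, and (10) gives the formula.

Finally, $\xi(c)$ is the gradient of the restriction of $\Omega$ to $\mathcal M$. This restriction is smooth because $L(c)$ is smooth and has constant rank there. ∎

To treat (3) and (4) together, let $y\in zH_+$ and
$$\Phi_y(c)=\ell(c)-\langle y,c\rangle+\lambda\Omega(c).$$
By Theorem 1 and Lemma 7, a point $c\in\mathcal M$ is the unique global minimizer of $\Phi_y$ if and only if both of the following conditions hold:
$$\Pi_c\big(r(c)+y\big)=\lambda\,\xi(c), \tag{11}$$
$$\sup_{\|h\|_\Gamma\le1}\langle r(c)+y,\beta_ch\rangle\le\lambda . \tag{12}$$
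Here and below, such suprema are over $h\in\mathcal B_0$.

### 4.6. The residual autocorrelations

Write $r^0=r(c^0)$, and define
$$Z_T(\omega)=2\sqrt T\sum_{k\ge1}r_k^0\,\frac{\sin k\omega}k,\qquad Z(\omega)=2\sum_{k\ge1}\zeta_k\frac{\sin k\omega}k .$$
The second series converges uniformly almost surely, and $Z(\pi s)/(\sqrt2\pi)$, $0\le s\le1$, is a standard Brownian bridge. We need the following version of the classical limit theorem for the cumulative periodogram [12].

**Lemma 8.** *$Z_T$ converges in law to $Z$ for the uniform norm.*

*Proof.* See Section 6.2. ∎

For continuous $Y$ and absolutely continuous $f$ on the circle, set $Y[f]=-\int Y\,\partial_\omega f$. Integration by parts gives
$$\int f\mu_{c^0}=\int f+T^{-1/2}Z_T[f]. \tag{13}$$
By (5), $|Y[\operatorname{Re}h]|\le\|Y\|_\infty\|h\|_\Gamma$. In particular, $\zeta(h)=Z[\operatorname{Re}h]=\sum\zeta_kh_k$ is almost surely a bounded functional on $\mathcal B_0$, with norm $S$.

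By (13), the function $\ell-\ell(c^0)$ depends on the data only through $Z_T$. The same is then true of both estimators. By Skorokhod's representation theorem, we may assume that $Z_T\to Z$ uniformly almost surely. We fix such an outcome, and the constants below may depend on it. Then
$$\|\sqrt T\,r^0-\zeta\|_\circ\to0 .$$
Moreover, for $\Delta\in\mathcal B_0$ with $\delta=\|\Delta\|_\Gamma\le1$,
$$\|r(c^0+\Delta)-r^0+\Delta\|_\circ=O\big(\delta(\delta+T^{-1/2})\big). \tag{14}$$

To prove (14), take $\|h\|_\Gamma\le1$ and put $w=e^{-2\operatorname{Re}\Delta}$, so that
$$\langle r(c^0+\Delta),h\rangle=\frac{\int w\,(\operatorname{Re}h)\,\mu_{c^0}}{\int w\,\mu_{c^0}} .$$
By (5), we have $w\ge e^{-2\pi}$ and $w=1-2\operatorname{Re}\Delta+O(\delta^2)$ uniformly. The derivatives of $w$ and of $(w-1)\operatorname{Re}h$ are $O(\delta)$ in $L^1$. Apply (13) and the identity $2\int\operatorname{Re}\Delta\operatorname{Re}h=\langle\Delta,h\rangle$. Up to the error in (14), the numerator is $\langle r^0-\Delta,h\rangle$ and the denominator is $1$.

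### 4.7. Proof of Theorem 3

We write $\Pi_0,\beta_0,\xi^0$ for the objects of Section 4.5 at $c^0$. Throughout, $T^{-1/2}=O(\lambda)$.

**First step: the rate.** Let $\Delta\in\mathcal B_0$. Since $\mathcal T_{c^0}$ has finite dimension and $\mathcal B$ is a Banach algebra, $\|\Delta\|_\Gamma=O(\|\Delta\|_2+\|\Delta_\perp\|_\Gamma)$. Convexity and Lemma 7 give constants $\gamma,C>0$ such that
$$\Omega(c^0+\Delta)-\Omega(c^0)\ge\langle\xi^0,\Delta\rangle+\|\Delta_\perp\|_\Gamma\ge2\gamma\|\Delta\|_\Gamma-C\|\Delta\|_2 .$$
Approximate $Z$ uniformly by a trigonometric polynomial. After enlarging $C$, we obtain for all large $T$ and all $\Delta$
$$|\langle r^0,\Delta\rangle|\le\lambda\big(\gamma\|\Delta\|_\Gamma+C\|\Delta\|_2\big).$$
Fix $M>2C^2/\gamma$. Integrating (14), we find, uniformly on the sphere $\|\Delta\|_\Gamma=M\lambda$,
$$\begin{aligned}\Phi_0(c^0+\Delta)-\Phi_0(c^0)&\ge\tfrac12\|\Delta\|_2^2-2C\lambda\|\Delta\|_2+\gamma M\lambda^2-o(\lambda^2)\\&\ge(\gamma M-2C^2-o(1))\lambda^2>0 .\end{aligned}$$
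By convexity, $\|\hat c-c^0\|_\Gamma<M\lambda$ for large $T$. Lemma 4 and (5) give assertion 1. Since rank is lower semicontinuous, we also have $\hat n\ge n$ for large $T$.

**Second step: stationary points on $\mathcal M$.** We follow the primal-dual witness scheme of [21]. Let $y=y_T$ satisfy $\|y\|_\circ=O(\lambda)$, and put $\nu=r^0+y$.

On a small closed ball around $\vartheta^0$, the function $\Phi_y(c)-\Phi_y(c^0)$ converges uniformly to $\frac12\log\int|e^{c^0-c}|^2$. This limit is positive except at $c^0$. So minimizers over the ball converge to $\vartheta^0$, and they satisfy (11) for large $T$.

Now consider any sequence $c=c^0+\Delta$ in $\mathcal M$ that satisfies (11) and has $\vartheta\to\vartheta^0$. We claim that
$$\Delta=\Pi_0\nu-\lambda\xi^0+O(\lambda^2)\quad\text{in }\mathcal B_0, \tag{15}$$
$$\sup_{\|h\|_\Gamma\le1}\langle r(c)+y,\beta_ch\rangle=\sup_{\|h\|_\Gamma\le1}\langle\nu,\beta_0h\rangle+O(\lambda^2). \tag{16}$$
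Indeed, $\delta=\|\Delta\|_\Gamma$ is comparable to $|\vartheta-\vartheta^0|$, and Taylor's formula gives $\|\Delta-\Pi_c\Delta\|_\Gamma=O(\delta^2)$. Inserting (14) in (11) yields
$$\Delta=\Pi_c\nu-\lambda\xi(c)+O\big(\delta(\delta+T^{-1/2})\big).$$
The remainder is $o(\delta)$, so $\delta=O(\lambda)$. The smooth dependence of $\Pi_c$ and $\xi(c)$ on $\vartheta$ now gives (15). For (16), use (14), the orthogonality of $\Pi_c\Delta$ and $\beta_ch$, and the bound $\beta_c-\beta_0=O(\lambda)$ in $\mathcal B$.

**Third step: the order.** Take $y=0$ and set
$$S_0=\sup_{\|h\|_\Gamma\le1}\zeta(\beta_0h).$$
By (16), the left side of (12) divided by $\lambda$ tends to $S_0/\kappa$. If $S_0<\kappa$, the point constructed in the second step satisfies both (11) and (12) for large $T$. It is then equal to $\hat c$, so $\hat n=n$.

Suppose instead that $S_0>\kappa$ and that $\hat n=n$ along a subsequence. The fitted polynomials have bounded coefficients, since they have degree at most $n$, constant term $1$ and no zero in the disc. By the first step, any limit pair has ratio $e^{c^0}$. By coprimality and degree, it is the true pair. Thus $\hat\vartheta\to\vartheta^0$, and (16) applies to $\hat c$. This contradicts (12).

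Multiplication by $\beta_0$ is an isometry of $L^2$. The Gaussian processes $\zeta(\beta_0h)$ and $\zeta(h)$ therefore have the same law. Both are continuous on the separable space $\mathcal B_0$, so $S_0$ has the law of $S$. Since $\mathbb P(S=\kappa)=0$, assertion 2 follows.

**Fourth step: efficiency.** Let $\kappa=\infty$. By the third step, $\hat c$ satisfies (15) with $\nu=r^0$. Now take $y=r(\hat c)$. By (14), the corresponding $\nu$ is, in the dual norm,
$$\nu=r^0+r(\hat c)=2r^0-\Pi_0r^0+\lambda\xi^0+O(\lambda^2).$$
Apply the second step with this $y$. Since $\Pi_0r^0$ and $\xi^0$ are tangent vectors, the right side of (16) is $O(T^{-1/2}+\lambda^2)=o(\lambda)$. So (12) holds, and the stationary point in $\mathcal M$ is the unique solution $\check c$ of (4).

In (15) the terms $\lambda\xi^0$ cancel, leaving
$$\check c-c^0=\Pi_0r^0+O(\lambda^2).$$
Let $\partial_j=\partial c/\partial\vartheta_j$ at $\vartheta^0$. These are the functions $z^i/\phi$ and $z^i/\theta$, and their Gram matrix is the Fisher information $\mathcal I$ [5, §8.8]. Since $\sqrt T\lambda^2\to0$,
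$$\sqrt T(\check\vartheta-\vartheta^0)\to\mathcal I^{-1}\big(\zeta(\partial_j)\big)_{j\le2n},$$
which has law $\mathcal N(0,\mathcal I^{-1})$. ∎

## 5. Conclusion

For scalar series, the nuclear norm of the prediction matrix can penalize the Whittle likelihood within one convex program. The solution is always an ARMA model, and the limiting probability of selecting the true order is the same for all models.

The order selected is $\max(p,q)$, not the pair $(p,q)$. Theorem 3 concerns a fixed model and is not uniform as roots cancel or approach the circle. Section 6.4 bounds the cost of keeping finitely many cepstral coefficients, but we have not studied algorithms. The proof of Theorem 1 uses the commutativity of scalar transfer functions, and we leave the vector case open.

## 6. Appendix: Auxiliary results

### 6.1. Proof of Lemma 5

The first part is a standard argument for singular vectors of Hankel operators (see [17]). We have
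$$L^*L=\bar\psi^{-1}P_-\bar\psi P_+\psi P_-\psi^{-1}.$$
Approximate $\psi^{\pm1}$ by polynomials in $\mathcal W$. This gives $L^*L=D+R$, where $D$ maps $L^2$ into trigonometric polynomials and $R$ has norm less than $\sigma^2$ on both $L^2$ and $\mathcal W$. The Neumann series for $v=(\sigma^2-R)^{-1}Dv$ converges in $\mathcal W$. Hence $v$ and $u=Lv/\sigma$ belong to $\mathcal W$.

Next, let $f\in\mathcal B$ and $w\in\mathcal W$, and put $w_-=P_-w$. The function $h=\Gamma(f)w=P_+(fw_-)$ belongs to $\mathcal W\cap H_+$, and
$$\Gamma(h)=P_+fw_-P_-=\Gamma(f)\,w_-P_-$$
is of trace class. Thus $h\in\mathcal B$.

The map $f\mapsto\bar z\bar f$ exchanges $H_+$ and $H_-$, so (2) gives
$$\sigma u=\Gamma(\psi)(\psi^{-1}v),\qquad\sigma\,\bar z\bar v=-\Gamma(\psi^{-1})(\psi\,\bar z\bar u).$$
Both $u$ and $\bar z\bar v$ therefore belong to $\mathcal B$, and $g=z\cdot u\cdot\bar z\bar v\in\mathcal B_0$. ∎

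### 6.2. Proof of Lemma 8

We may assume that $\mathbb Ee_t^2=1$.

**First step.** Let $X=\sum_{t=1}^Tx_tz^t$ and $E=\sum_{t=1}^Te_tz^t$. By (1), $\phi X-\theta E$ has at most $2n$ nonzero coefficients, each of size $O_P(1)$. Hence $X/\psi=E+R$ with $\|R\|_{\mathcal W}=O_P(1)$.

Put $D=T^{-1}(|X/\psi|^2-|E|^2)$. Since $\max_{1\le t\le T}|e_t|=O_P(T^{1/4})$ and $\|E\|_2=O_P(\sqrt T)$,
$$\sup_k|D_k|=O_P(T^{-3/4}),\qquad\|D\|_2=O_P(T^{-1/2}).$$
Splitting the sum at $k=T$ gives $\sum_{k\ge1}|D_k|/k=o_P(T^{-1/2})$. Also, $T^{-1}\int|X/\psi|^2\to1$ in probability. It therefore suffices to prove the lemma for
$$Y_T(\omega)=2\sum_{1\le k<T}\zeta_{T,k}\frac{\sin k\omega}k,\qquad\zeta_{T,k}=T^{-1/2}\sum_{t=1}^{T-k}e_te_{t+k}.$$

**Second step.** For fixed $k$, the vector $(\zeta_{T,1},\dots,\zeta_{T,k})$ converges in law to $(\zeta_1,\dots,\zeta_k)$ [5, Theorem 7.2.1]. It remains to bound the tail of the series uniformly in $T$.

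Let $Y_{T,j}$ be the part of $Y_T$ with $2^j\le k<2^{j+1}$. The $\zeta_{T,k}$ are uncorrelated with variance at most one, so $\mathbb EY_{T,j}(\omega)^2\le4\cdot2^{-j}$. The variable $Y_{T,j}(\omega)$ has the form $\sum_te_t\sum_{s<t}\gamma_{st}e_s$. Two applications of the Burkholder and Minkowski inequalities give
$$\mathbb EY_{T,j}(\omega)^4\le C\Big(\sum\gamma_{st}^2\Big)^2\le C'4^{-j}.$$
Nikolskii's inequality $\|Y_{T,j}\|_\infty\le C2^{j/4}\|Y_{T,j}\|_4$ then yields $\mathbb E\|Y_{T,j}\|_\infty=O(2^{-j/4})$, uniformly in $T$. These bounds are summable in $j$, which proves the lemma. ∎

### 6.3. Some properties of the law of $S$

By Section 4.6, $|\zeta_1|\le S\le\|Z\|_\infty$. A Brownian bridge exceeds $x>0$ in absolute value with probability at most $2e^{-2x^2}$, and it stays below $x$ with positive probability. Hence $0<F(\kappa)<1$ and $1-F(\kappa)\le2e^{-\kappa^2/\pi^2}$ for $0<\kappa<\infty$.

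Moreover, $S$ is a continuous seminorm of the Gaussian element $Z$. Gaussian measures are log-concave, so $\log F$ is concave on $(0,\infty)$. It is therefore continuous there.

### 6.4. Finitely many cepstral coefficients

**Proposition 9.** *For nonzero data, let $\chi=(\int I_T)/\exp\int\log I_T$. Restricting (3) to polynomials $c$ of degree less than $N$ increases its optimal value by at most*
$$\frac{T^2\chi}{2N}\Big(1+\frac{\log^2\chi}{4\lambda^2}\Big).$$

*Proof.* Comparison with $c=0$ gives $\Omega(\hat c)\le(\log\chi)/(2\lambda)$. Let $k_N$ be the Fejér kernel, with coefficients $(1-|j|/N)_+$. The polynomial $\hat c*k_N$ is an average of rotations of $\hat c$, and rotations preserve the singular values of $L$. By Theorem 1 with complex coefficients, $\Omega(\hat c*k_N)\le\Omega(\hat c)$.

Jensen's inequality and the bound $I_T*k_N\le I_T+(T^2/N)\int I_T$ give
$$e^{2\ell(\hat c*k_N)}\le\int(I_T*k_N)|e^{-\hat c}|^2\le e^{2\ell(\hat c)}+\frac{T^2}N\Big(\int I_T\Big)\int|e^{-\hat c}|^2 .$$
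Write $e^{-\hat c}=\sum\alpha_kz^k$. By (2), the first row of $\hat L$ is $(-\alpha_{j+1})_{j\ge0}$, so $\int|e^{-\hat c}|^2\le1+\Omega(\hat c)^2$. Since $e^{2\ell(\hat c)}\ge\chi^{-1}\int I_T$, taking logarithms completes the proof. ∎
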